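# Straight Pareto frontiers in reinsurance: Value-at-Risk and benchmark risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a moderately loaded expected value premium, the Pareto frontier of an insurer and a reinsurer is a segment of slope −1 when both use Value-at-Risk, but typically bends when they use Tail Value-at-Risk. This article asks which risk measures give such a straight frontier for every bounded loss and every law-invariant monetary premium principle. We answer the question for all pairs of distinct, normalized, law-invariant monetary risk measures, without assuming convexity. Among positively homogeneous measures, only quantiles qualify. A family with at least two members has straight frontiers for all of its pairs, equal ones included, exactly when each member is defined by stochastic dominance against a benchmark. A parallel theorem holds when the risk measures and premiums preserve the stop-loss order, and it leads to benchmark-adjusted Expected Shortfalls. For benchmark measures and a common distortion premium, we also find the frontier and the attainable individual risk limits for any number of reinsurers.

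**Keywords** Pareto frontier · Value-at-Risk · Monetary risk measure · Stochastic dominance · Adjusted Expected Shortfall · Risk constraints

## 1 Introduction

In a decision problem with two conflicting criteria, the shape of the Pareto frontier determines the cost of compromise. If both criteria are amounts of money and the frontier has slope −1, then favoring one criterion only moves value from one side to the other. If the frontier bends, some concessions cost one side more than they give the other.

Reinsurance displays both patterns. When the premium is freely negotiable and risk is measured in monetary units, Pareto optimality amounts to minimizing total risk (see, e.g., Asimit and Boonen (2018)). When the premium is fixed by a premium principle, one party can compensate the other only by altering the cover. This setting was studied for Value-at-Risk (VaR) by Cai et al. (2016) and Jiang et al. (2017), and for Tail Value-at-Risk (TVaR) by Cai et al. (2017). Lo and Tang (2019) treated distortion risk measures and drew the frontiers under the expected value premium. Their TVaR frontier has a curved arc. Their VaR frontier is a segment of slope −1, so that any unequal weighting of the two parties selects a policy designed for one of them alone. They regard this as an anomaly, and it prompts our question: *which other risk measures share it?*

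Earlier work on the frontier starts from given risk measures. Most recently, Ghossoub et al. (2026) studied its convexity for distortion risk measures and non-negative allocations, and also found a segment for two VaR agents. The closest converse result known to us is that of Wang et al. (2022), who characterize mixtures of the mean and TVaR by the efficiency of contracts with deductibles. Their hypothesis concerns the form of the contract, whereas ours concerns only the attained risk levels. VaR has also been characterized by ordinal covariance (Chambers (2009)) and by surplus invariance (He and Peng (2018)).

Our main result, Theorem 3.1, classifies the pairs of distinct law-invariant monetary risk measures whose frontier is straight for all bounded losses and all premiums of the same class. It covers two models. In the first, risk measures and premiums preserve the usual stochastic order. In the second, they preserve the stop-loss order, so that both parties are risk averse and no premium is below the expected indemnity.

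The answers are built from two known classes: the benchmark-loss VaR of Bignozzi et al. (2020) and the benchmark-adjusted Expected Shortfall of Burzoni et al. (2022). Mao et al. (2022) characterized these classes by stability under suprema of distributions; see also Chambers et al. (2025). Here we assume no such stability, and the main work is to derive it from the shape of the frontier. Two consequences are a new characterization of VaR and a large class of *convex* risk measures that share its anomaly.

Section 2 sets up the model. Section 3 proves the classification and discusses the expected value premium. Section 4 treats individual risk constraints with several reinsurers, and Section 5 concludes.

## 2 Monetary reinsurance model

### 2.1 Risk measures

All random variables are bounded and defined on an atomless probability space. For $u\in[0,1)$, put

$$T_uY=\begin{cases}\inf\{y: F_Y(y)>u\} & \text{in the first-order model},\\ \mathrm{TVaR}_u(Y)=\frac1{1-u}\int_u^1\mathrm{VaR}_v(Y)\,dv&\text{in the second-order model},\end{cases}$$

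where $\mathrm{VaR}_v(Y)=\inf\{y:F_Y(y)\ge v\}$. Write $Y\preceq Z$ if $T_uY\le T_uZ$ for all $u$. This is the usual stochastic order in the first model and the stop-loss order in the second. Statements that do not name a model apply to both.

A *risk measure* is a real-valued, $\preceq$-monotone functional $\rho$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for constants $c$. It is 1-Lipschitz in the supremum norm. We call $Y$ *acceptable* if $\rho(Y)\le0$. The first model contains all normalized law-invariant monetary risk measures. The second consists of the normalized consistent risk measures of Mao and Wang (2020), which include all the normalized law-invariant convex ones.

Let $\mathcal Q$ be the cone of bounded, non-decreasing, right-continuous functions on $[0,1)$. We identify each loss with its quantile function in $\mathcal Q$. Every $T_u$ is additive and positively homogeneous on $\mathcal Q$. We write $e_u=1_{[u,1)}$.

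**Definition 2.1** *(Benchmarks and directedness)*

(a) A *benchmark* is a function $a:[0,1)\to[0,\infty]$ with $a(0)=0$ and the following shape. In the first model, $a$ is non-decreasing. In the second, either $(1-u)a(u)$ is finite and concave, or $a=\infty$ on $(0,1)$. The associated *benchmark measure* is
$$\rho^a(Y)=\sup_{u\in[0,1)}\{T_uY-a(u)\}.$$

(b) A risk measure is *directed on* $J\subseteq[0,1)$ if, for all acceptable $Y$ and $Z$, there is an acceptable $W\succeq Y$ with $T_uW\ge T_uZ$ for all $u\in J$.

In the first model, benchmarks with values in $\{0,\infty\}$ give the *quantiles*: $\mathrm{VaR}_\alpha$ for $\alpha\in(0,1]$ and $T_\alpha$ for $\alpha\in[0,1)$. In the second, they give the mean and the essential supremum.

### 2.2 Model set-up

An insurer with risk measure $\rho$ faces a loss $X\ge0$. It buys a policy $I$ from a reinsurer with risk measure $\sigma$, where $I$ is non-decreasing and 1-Lipschitz with $I(0)=0$. Except in Proposition 3.1, the premium principle $P$ is a risk measure of the model in use. With $C=I(X)$ and $R=X-C$, the two risk levels are

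$$x=\rho(R)+P(C),\qquad y=\sigma(C)-P(C).$$

A *split* of $X\in\mathcal Q$ is a pair $(R,C)\in\mathcal Q^2$ with sum $X$. Every policy gives a split. Conversely, in any split $C$ is a non-decreasing 1-Lipschitz function of $X$. Every split therefore comes from a policy once a constant is moved between $R$ and $C$, which changes neither $x$ nor $y$. We work with splits, normalize this constant freely, and allow $X$ to take either sign.

By the Arzelà–Ascoli theorem, the *risk set* of attainable pairs $(x,y)$ is compact. Let
$$m(X)=\min\{\rho(R)+\sigma(C): (R,C)\text{ is a split of }X\},$$
and call the minimizers *efficient*. The functional $m$ does not involve $P$. It is translation invariant, and applying one policy to two losses shows that it is pointwise monotone. It is therefore 1-Lipschitz. Clearly $m\le\min(\rho,\sigma)$.

### 2.3 Straight frontiers

The *Pareto frontier* is the set of componentwise minimal points of the risk set. We call it *straight* if it is a segment of slope −1, possibly a single point. Efficient splits are Pareto-optimal, so such a segment lies on the line $x+y=m(X)$. Straightness thus means that risk limits $x\le L_i$ and $y\le L_r$ can be met exactly when

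$$L_i\ge\min x,\qquad L_r\ge\min y,\qquad L_i+L_r\ge m(X).\tag{2.1}$$

For VaR, this is condition (4.2) of Lo and Tang (2019).

Three more terms will be used.

- The pair $(\rho,\sigma)$ is *inert* if $\rho=\sigma=m$. The parties then use the same measure, and reinsurance never lowers total risk.
- A *test premium* is a finite convex combination of the $T_u$. It is a distortion premium, with a concave distortion in the second model.
- A risk measure $\rho$ is *tail-continuous* if $\rho(Y+e_v)\to\rho(Y)$ as $v\uparrow1$ for every step function $Y\in\mathcal Q$. This holds for every distortion risk measure whose distortion is continuous at 0.

Step functions always have finitely many values.

## 3 Characterization of straight Pareto frontiers

### 3.1 Main results

**Theorem 3.1 (Classification of straight pairs)** *In either model, consider the following statements about risk measures $\rho$ and $\sigma$.*

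*(a) The frontier is straight for every bounded loss and every premium principle of the model.*

*(b) For every step function $X$ and every test premium, all Pareto-optimal splits are efficient.*

*(c) After interchanging $\rho$ and $\sigma$ if necessary, $\sigma=\rho^b$ for a benchmark $b$, and $\rho$ is directed on $\{b<\infty\}$.*

*(d) For every step function $X$ and every test premium, the frontier lies on some line.*

*Then (c) implies (a), and (a) implies (b) and (d). If the pair is not inert, in particular if $\rho\ne\sigma$, then (b) implies (c). If both measures are tail-continuous, then (d) implies (b).*

We call a pair satisfying (a) *straight*. Statement (d) shows that, under tail continuity, the slope −1 need not be assumed.

**Corollary 3.1 (VaR and benchmark measures)**

*(a) Two distinct positively homogeneous risk measures form a straight pair if and only if both are quantiles (first model), or they are the mean and the essential supremum (second model).*

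*(b) In a family of at least two risk measures, all pairs, including pairs of equal members, are straight if and only if every member is a benchmark measure.*

*(c) In the second model, two distinct risk measures, neither of which is the mean, form a straight pair if and only if both are benchmark measures.*

The implications from (a) in Theorem 3.1 are immediate. We prove the other three in turn.

### 3.2 Sufficiency

The following construction is Skorokhod's reflection in the first model. In the second, it is essentially the convex-order projection of Alfonsi et al. (2020), and $X-\Gamma_aX$ corresponds to the weak monotone rearrangement of Backhoff-Veraguas et al. (2020). We include a proof because our benchmarks need not come from random variables.

**Lemma 3.1 (Least excess over a benchmark)** *Let $a,b$ be benchmarks and $X\in\mathcal Q$. The set*
$$\{C\in\mathcal Q: T_uC\ge T_uX-a(u)\text{ for all }u\}$$
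*has a $\preceq$-least element $\Gamma_aX$. Moreover, $X-\Gamma_aX\in\mathcal Q$ and*
$$\rho^a(X-\Gamma_aX)=0,\qquad \rho^a(X)=\sup\Gamma_aX,\qquad\Gamma_b\Gamma_a=\Gamma_{a+b}.$$

*Proof* In the first model, take $\Gamma_aX(u)=\sup_{v\le u}\{X(v)-a(v)\}$, the least non-decreasing majorant of $X-a$. Then
$$X(u)-\Gamma_aX(u)=\inf_{v\le u}\{a(v)+X(u)-X(v)\}.$$
This is non-decreasing: when $u$ grows, the old terms do not decrease, and the new terms are at least the old term $a(u)$. Both functions are right-continuous, being non-decreasing with sum $X$.

In the second model, take $\Gamma_aX=\mathbb EX$ if $a$ is infinite on $(0,1)$. Otherwise put $\Phi(u)=\int_u^1X$ and $\Psi(u)=(1-u)a(u)$, with $\Psi(1)=0$. Let $H$ be the least concave majorant of $\Phi-\Psi$ on $[0,1]$. Then $H\le\Phi$ with equality at both endpoints, so $H$ is continuous.

We claim that $D=\Phi-H$ is concave. If not, some chord $\ell$ of $D$ lies strictly above $D$ between its endpoints. There $\ell\le\Psi$, because $D\le\Psi$ and $\Psi$ is concave. Replace $H$ by $\Phi-\ell$ on that interval. This does not raise the right derivative at the left endpoint or lower the left derivative at the right endpoint. The result is a smaller concave majorant, a contradiction.

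The right derivatives of $-H$ and $-D$ therefore form a split of $X$. Let $\Gamma_aX$ be the former. It is least because $(1-u)T_uC$ is a concave majorant of $\Phi-\Psi$ for every competitor $C$.

In both models $T_0\Gamma_aX=T_0X$, which gives the first identity. The second holds because a constant $c$ belongs to the displayed set exactly when $c\ge\rho^a(X)$.

For the third, $\Gamma_b\Gamma_aX\succeq\Gamma_{a+b}X$ by minimality. Conversely, the function $T_u\Gamma_{a+b}X+b(u)$ majorizes $T_uX-a(u)$. It is non-decreasing in the first model, and concave after multiplication by $1-u$ in the second, where the case of an infinite benchmark is trivial. So it majorizes $T_u\Gamma_aX$, and $\Gamma_{a+b}X\succeq\Gamma_b\Gamma_aX$. □

Thus $X-\Gamma_aX$ is the greatest $\rho^a$-acceptable share in any split of $X$. Taking $X=Y+Z$ shows that benchmark measures are directed on $[0,1)$. Taking the benchmark $T_uW-T_0W$ and shifting by $T_0W$ shows that, for each $W\in\mathcal Q$, there is a greatest share $R\preceq W$.

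*Proof (of (c) ⇒ (a))* Put $R^\circ=\Gamma_bX$ and $C^\circ=X-R^\circ$. Every split normalized by $\sigma(C)=0$ has $R\succeq R^\circ$ and $C\preceq C^\circ$. Hence $(R^\circ,C^\circ)$ is efficient and minimizes $y$, and $m(X)=\rho(R^\circ)$.

Now let $(R,C)$ minimize $x$, normalized by $\rho(R)=m(X)$. Directedness, after a shift by $m(X)$, gives $W\succeq R$ with $\rho(W)\le m(X)$ and
$$T_uW\ge T_uR^\circ\ge T_uX-b(u)\quad\text{whenever }b(u)<\infty.$$
By Lemma 3.1, $W\succeq R^\circ$. Let $(R',C')$ be the split with the greatest $R'\preceq W$. Then $R'\succeq R$, $R'\succeq R^\circ$ and $\rho(R')=m(X)$. Since $C'\preceq C$, this split also minimizes $x$.

Every convex combination of $(R',C')$ and $(R^\circ,C^\circ)$ has $\rho\le m(X)$ and $\sigma\le0$, so it is efficient. By continuity, these combinations trace the whole segment of $x+y=m(X)$ from the least $x$ to the least $y$. That segment is the frontier.

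The argument is unchanged when the parties are interchanged, because $R\mapsto-P(X-R)$ is also monotone and translation invariant on splits of $X$. □

### 3.3 Necessity

Assume (b) throughout this subsection. Every split is dominated by a Pareto-optimal one, and test premiums are additive on $\mathcal Q$. This yields the following property.

**(E)** *For all step functions $R,C\in\mathcal Q$ and every test premium $P$, there is an efficient split $(R^*,C^*)$ of $R+C$ with*
$$\rho(R^*)-P(R^*)\le\rho(R)-P(R),\qquad\sigma(C^*)-P(C^*)\le\sigma(C)-P(C).$$

Since (E) is symmetric, every lemma below also holds with the parties interchanged. The candidate benchmarks are
$$a(u)=\lim_{t\to\infty}\{t-\rho(te_u)\},\qquad b(u)=\lim_{t\to\infty}\{t-\sigma(te_u)\}.$$
The expressions in braces are non-decreasing in both $t$ and $u$, and $a(0)=b(0)=0$. As $Y\succeq T_uY-t+te_u$ for large $t$, we have

$$\rho(Y)\ge T_uY-a(u),\qquad\sigma(Y)\ge T_uY-b(u).\tag{3.1}$$

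For a grid $G=\{0=u_0<\dots<u_n<1\}$, let $\mathcal Q_G$ consist of the step functions in $\mathcal Q$ with all jumps in $G$. Splits of such functions stay in $\mathcal Q_G$. We abbreviate $Y(u_k),T_{u_k},e_{u_k},a(u_k),b(u_k)$ to $Y_k,T_k,e_k,a_k,b_k$. On $\mathcal Q_G$, the numbers $T_0Y,\dots,T_nY$ are linear coordinates, $\preceq$ is their componentwise order, and $T_nY=Y_n$.

#### 3.3.1 Two-point losses

**Lemma 3.2 (One-dimensional rigidity)** *Let $f,g$ be continuous and non-decreasing on $[0,\infty)$, with $f(0)=g(0)=0$. Put $\mu(z)=\min_{r+c=z}\{f(r)+g(c)\}$. Suppose that for all $r,c\ge0$ there are $r^*,c^*\ge0$ with*

$$r^*+c^*=r+c,\quad f(r^*)\le f(r),\quad g(c^*)\le g(c),\quad f(r^*)+g(c^*)=\mu(r+c).\tag{3.2}$$

*Then either one of $f,g$ vanishes identically, or $f(t)=p(t-r_0)_+$ and $g(t)=p(t-c_0)_+$ for some $p>0$ and finite $r_0,c_0\ge0$.*

*Proof* Suppose that neither vanishes identically, and let $r_0,c_0$ be their largest zeros. Applying (3.2) to $(z,0)$ and to $(0,z)$ gives
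$$\mu(z)=f((z-c_0)_+)=g((z-r_0)_+).$$
Thus $\phi(t):=f(r_0+t)=g(c_0+t)=\mu(r_0+c_0+t)$ for $t\ge0$.

For $0\le w<\sup\phi$, let $\psi(w)=\max\{t:\phi(t)=w\}$. This function is increasing and right-continuous. At $r=r_0+\psi(w)$ and $c=c_0+\psi(w')$, condition (3.2) forces $r^*\le r$ and $c^*\le c$, and hence equality. Therefore
$$\phi(\psi(w)+\psi(w'))=w+w'.$$
It follows that $\sup\phi=\infty$ and, for every $\varepsilon>0$,
$$\psi(w)+\psi(w')\le\psi(w+w')<\psi(w+\varepsilon)+\psi(w').$$
So $\psi$ is additive. Being increasing, it is linear, and so is $\phi$. □

**Lemma 3.3 (Persistence of inefficiency)** *In the first model, let $Y\in\mathcal Q_G$ and $1\le k\le n$. If $\rho(Y)-m(Y)>b_{k-1}$, then*
$$\rho(Y+te_k)=\rho(Y)+t\quad\text{for all }t\ge0.$$
*In particular, if $a_k=\infty$, then $\rho\le m+b_{k-1}$ on $\mathcal Q_G$.*

*Proof* Suppose that $t>0$ and that $W=Y+te_k$ satisfies $\rho(W)-m(W)>b_{k-1}$. Apply (E) to $(W,0)$ with $P=T_n$, normalized by $C_n^*=0$. Then $R^*\ge W$ and $\rho(R^*)\le\rho(W)$, so $\rho(R^*)=\rho(W)$. By efficiency and (3.1),
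$$C^*_{k-1}\le\sigma(C^*)+b_{k-1}=m(W)-\rho(W)+b_{k-1}<0.$$
For small $\varepsilon>0$ we thus have $R^*\ge W+\varepsilon(1-e_k)$, and so $\rho(W-\varepsilon e_k)\le\rho(W)-\varepsilon$. The 1-Lipschitz function $t\mapsto\rho(Y+te_k)$ therefore has left derivative 1 at every such $t$.

Let $[0,t^*)$ be the maximal interval on which $(\rho-m)(Y+te_k)>b_{k-1}$. There $\rho$ grows at rate 1 and $m$ at rate at most 1, so the gap never falls below its initial value. By continuity, $t^*=\infty$.

If $a_k=\infty$, then $\rho(Y+te_k)-t\le Y_n+\rho(te_k)-t\to-\infty$. This gives the last assertion. □

**Lemma 3.4 (Risk of a two-point loss)** *Suppose that the pair is not inert. For $u\in(0,1)$, $s=T_0e_u$ and $t\ge0$,*

$$\rho(te_u)=\max\{st,\,t-a(u)\},\qquad\sigma(te_u)=\max\{st,\,t-b(u)\}.\tag{3.3}$$

*Proof* Put $f(t)=(\rho(te_u)-st)/(1-s)$, and define $g$ likewise from $\sigma$. These functions are non-decreasing because $T_ve_u\ge s$ for all $v$. Also, $f(t)-t$ and $g(t)-t$ are non-increasing. Property (E) with $P=T_0$ gives (3.2). With $P=T_u$, it gives for each $(r,c)$ an efficient $(r^*,c^*)$ with the same sum and

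$$f(r^*)-r^*\le f(r)-r,\qquad g(c^*)-c^*\le g(c)-c.\tag{3.4}$$

If $g\equiv0$, efficiency means $f(r^*)=0$. Then (3.4) gives $f(r)\ge r-r_0$, where $r_0=\sup\{f=0\}\le\infty$. Hence $f(t)=(t-r_0)_+$, and (3.3) holds. The case $f\equiv0$ is symmetric.

Otherwise $f$ and $g$ have the form in Lemma 3.2, with $p\le1$. If $p=1$, we again obtain (3.3). If $p<1$, then (3.4) forces $(r^*,c^*)=(r,c)$. Every split is then efficient, so $r_0=c_0=0$ and

$$\rho(te_u)=\sigma(te_u)=qt\quad\text{for all }t\ge0,\text{ with }s<q<1.\tag{3.5}$$

It remains to show that (3.5) at any level makes the pair inert. By symmetry and continuity, it suffices to prove $\rho(Y)\le m(Y)$ for step functions $Y$.

*First model.* Choose a grid containing $u$ and the jumps of $Y$. Let $u_k$ be its first positive level satisfying (3.5), so that $a_k=\infty$. The level $u_{k-1}$ is 0 or satisfies (3.3), and $\sigma(te_{k-1})\ge\sigma(te_k)>0$ for $t>0$. Hence $b_{k-1}=0$, and Lemma 3.3 applies.

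*Second model.* Apply (E) to $(Y,0)$ with $P=\mathbb E$, obtaining $\sigma(C^*)\le\mathbb EC^*$. If $C^*$ were not constant, averaging it over $[0,u)$ and over $[u,1)$ would give $C^*\succeq\mathbb EC^*+t(e_u-s)$ for some $t>0$. Then $\sigma(C^*)\ge\mathbb EC^*+(q-s)t$, a contradiction. So $C^*$ is constant and $m(Y)=\rho(Y)$. □

#### 3.3.2 Acceptability of the benchmarks

By (3.1), an acceptable loss respects the benchmark at each level. We now show that these bounds can be reached simultaneously.

**Lemma 3.5 (Simultaneous attainment)** *Suppose that $n\ge1$, $a_{n-1}<\infty$ and $b_n<\infty$. Let*
$$\mathcal Z=\{Z\in\mathcal Q_G:\rho(Z)\le0,\ T_kZ=a_k\text{ for all }k<n\}.$$
*Then $\sup_{Z\in\mathcal Z}Z_n=a_n$, and the supremum is attained if it is finite.*

*Proof* We use induction on $n$. The set $\mathcal Z$ contains 0 if $n=1$. For $n>1$, it is nonempty by the induction hypothesis on $G\setminus\{u_n\}$. Let $\bar t$ be the supremum, so that $\bar t\le a_n$ by (3.1). We may assume that $\bar t<\infty$. Since $\mathcal Z$ is closed, it has a greatest element $\bar Z$, with $\bar Z_n=\bar t$.

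Apply (E) to $(\bar Z,Me_n)$ with $P=\frac1n\sum_{k<n}T_k$, normalized by $\rho(R^*)=0$. Then $P(R^*)\ge P(\bar Z)$, while $T_kR^*\le a_k$ for each $k$. Thus $R^*\in\mathcal Z$. It follows that $R^*\preceq\bar Z$ and $C^*\succeq Me_n$. For $0\le t\le M$,
$$M-b_n\le\sigma(C^*)=m(\bar Z+Me_n)\le\bar t+\rho(te_n)+\sigma((M-t)e_n).$$
Subtracting $M$ and letting $M\to\infty$ gives $\bar t\ge t-\rho(te_n)$. Now let $t\to\infty$. □

In the first model, write $A^k$ for the element of $\mathcal Q_G$ with values $(a_0,\dots,a_k,a_k,\dots,a_k)$, and define $B^k$ likewise from $b$. The next lemma treats a level at which both benchmarks are infinite, where Lemma 3.5 is unavailable.

**Lemma 3.6 (A tail ignored by both parties)** *In the first model, suppose that the pair is not inert, $n=K+1$, $a_K,b_K<\infty$ and $a_n=b_n=\infty$. Then, for every $M\ge0$,*
$$\rho(A^K+Me_n)\le0,\qquad\sigma(B^K+Me_n)\le0.$$

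*Proof* We use induction on $K$. The case $K=0$ is (3.3). Let $K\ge1$.

*Step 1.* Define
$$f(r)=a_K+\lim_{L\to\infty}\{\rho(Le_K+re_n)-L\},$$
and define $g$ likewise from $b_K$ and $\sigma$. We show that both vanish. They are non-decreasing, 1-Lipschitz and zero at 0. They are bounded, because $\rho(re_n)=\sigma(re_n)=0$ by (3.3). By monotonicity, every $R\in\mathcal Q_G$ satisfies
$$\rho(R)-R_K\ge f(R_n-R_K)-a_K,$$
and similarly for $\sigma$.

Apply (E) to $(Le_K+re_n,\,Le_K+ce_n)$ with $P=T_K$. Let $r_L,c_L$ be the jumps of $R^*,C^*$ at $u_n$, so that $r_L+c_L=r+c$. As $L\to\infty$, the last display gives
$$f(r_L)\le f(r)+o(1),\qquad g(c_L)\le g(c)+o(1).$$
Together with efficiency, it also gives $f(r_L)+g(c_L)\le f(r')+g(c')+o(1)$ whenever $r'+c'=r+c$. Any limit point of $(r_L,c_L)$ thus satisfies (3.2).

By Lemma 3.2 and boundedness, one of the two functions vanishes, say $g$. Then
$$m(Le_K+re_n)\le\rho(a_Ke_K)+\sigma((L-a_K)e_K+re_n)=L-a_K-b_K+o(1).$$
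Lemma 3.3 with $k=n$ gives $\rho\le m+b_K$. Hence $f$ vanishes too.

*Step 2.* Put $Y=A^K+Me_n$ and
$$\lambda_k=\inf_{L\ge0}\{\rho(Y+Le_k)-L\},\qquad0\le k\le K.$$
Step 1 gives $\lambda_K\le f(M)=0$. We show that $\lambda_k\le0$ implies $\lambda_{k-1}\le0$.

Let $W=Y+B^{k-1}$, and split it into $A^K$ and $B^{k-1}+Me_n$. The first share is $\rho$-acceptable by Lemma 3.5 on $\{u_0,\dots,u_K\}$. The second is $\sigma$-acceptable by the induction hypothesis on $\{u_0,\dots,u_{k-1},u_n\}$. So $m(W)\le0$. If $\rho(W)>b_{k-1}$, Lemma 3.3 would give
$$\rho(W)=\inf_{L\ge0}\{\rho(W+Le_k)-L\}\le b_{k-1}+\lambda_k\le b_{k-1},$$
a contradiction. Thus $\rho(W)\le b_{k-1}$. As $W\ge Y+b_{k-1}e_{k-1}$, we obtain $\lambda_{k-1}\le0$.

Finally, $\rho(Y)=\lambda_0\le0$. The assertion for $\sigma$ is symmetric. □

#### 3.3.3 Identification of the risk measures

*Proof (of (b) ⇒ (c) in the first model)* The sets $\{a<\infty\}$ and $\{b<\infty\}$ are nested, so we may assume that $J=\{b<\infty\}\subseteq\{a<\infty\}$. On any grid, let $u_K$ be the last level in $J$.

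We first show that $\sigma=\rho^b$. Let $Y\in\mathcal Q_G$ satisfy $\rho^b(Y)\le0$. Then $Y\le B^K+Me_{K+1}$ for some $M$, where the last term is omitted if $K=n$. This bound is $\sigma$-acceptable. Indeed, after deleting the levels above $u_{K+1}$, Lemma 3.5 with the parties interchanged applies if $K=n$ or $a_{K+1}<\infty$, and Lemma 3.6 applies otherwise. So $\sigma\le\rho^b$ on step functions. By (3.1) and continuity, $\sigma=\rho^b$.

For directedness, let $Y,Z\in\mathcal Q$ be $\rho$-acceptable. It suffices to show that
$$W=\max\{Y,\min(Z,\sup\nolimits_JZ)\}$$
is acceptable. By uniform approximation from below, we may take $Y,Z\in\mathcal Q_G$. Then $W\le\max(Y,A^K)$, and $A^K$ is acceptable by Lemma 3.5. If $K=n$, then $W\le A^K$ and we are done.

If $K<n$, choose a large $L$ and define
$$X=(a_0+b_0,\dots,a_K+b_K,\,Y_{K+1}+L,\dots,Y_n+L),$$
$$R=(Y_0,\dots,Y_0,\,Y_{K+1},\dots,Y_n)\le Y.$$
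Both $(R,X-R)$ and $(A^K,X-A^K)$ are splits of $X$. The latter, together with (3.1) at $u=0$, shows that $m(X)=0$.

Apply (E) to $(R,X-R)$ with $P=T_n$, normalized so that $\rho(R^*)=\sigma(C^*)=0$. By (3.1), $R^*_k=a_k$ for $k\le K$. By (E), $R^*_n\ge Y_n$. Hence $C^*\le L$, and $R^*_k\ge Y_k$ for $k>K$. Thus $R^*\ge\max(Y,A^K)\ge W$, and $W$ is acceptable. □

*Proof (of (b) ⇒ (c) in the second model)* If $a(u)=\infty$ for some $u$, then (3.3) gives $\rho(t(e_u-s))=0$ for all $t\ge0$, where $s=1-u$. Every $Y$ with mean zero satisfies $Y\preceq t(e_u-s)$ for large $t$, since $\int_v^1Y\le\|Y\|_\infty\min(v,1-v)$. Together with (3.1), this shows that $\rho$ is the mean. The same applies to $\sigma$.

Suppose that neither measure is the mean, so that $a$ and $b$ are finite. On every grid, Lemma 3.5 gives a $\rho$-acceptable $Z$ with $T_kZ=a_k$ for all $k$. Therefore $(1-u)a(u)$ is concave, and $\rho\le\rho^a$ on step functions. By (3.1) and continuity, $\rho=\rho^a$. Likewise $\sigma=\rho^b$, and (c) holds.

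Otherwise we may assume that $\sigma$ is the mean. Then $m=\mathbb E$, and we must show that $\rho$ is directed on $\{0\}$. Let $Y\in\mathcal Q_G$ be $\rho$-acceptable. Apply (E) to $(Y,0)$ with $P=T_n$, normalized by $\rho(R^*)=0$. Then $R_n^*\ge Y_n$, so $C^*\le0$ and $R^*\ge Y$. Efficiency gives $\mathbb ER^*=0$.

Let $W=\max(Y,d)$, where the constant $d$ is such that $\mathbb EW\le0$. Then
$$\mathbb E(W-c)_+\le\mathbb E(R^*-c)_+\quad\text{for all }c.$$
For $c\ge d$ this follows from $Y\le R^*$, and for $c<d$ from $\mathbb EW\le\mathbb ER^*$. So $W\preceq R^*$, and $W$ is acceptable. By approximation from below, this conclusion holds for every bounded acceptable $Y$. Choosing $d$ with $\mathbb EW=0$ proves directedness, because acceptable losses have non-positive mean. □

### 3.4 Frontiers of arbitrary slope

*Proof (of (d) ⇒ (b))* Fix $X\in\mathcal Q_G$, a test premium $P$ with levels in $G$, and $\eta\in(0,1)$. For $v>u_n$, consider the loss $X+e_v$ and the premium $(1-\eta)P+\eta T_v$. The splits are
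$$(R+(1-c)e_v,\;C+ce_v),$$
where $c\in[0,1]$ and $(R,C)$ ranges over the compact set of splits of $X$ with $C_0=0$.

By tail continuity and the Lipschitz property, the risk levels converge uniformly as $v\uparrow1$ to
$$(x_\eta+\eta c,\;y_\eta-\eta c),\tag{3.6}$$
where $(x_\eta,y_\eta)$ are the risk levels of $(R,C)$ under $(1-\eta)P+\eta T_n$.

Every minimal point of the set (3.6) is a limit of frontier points. To see this, approximate it by attainable points and dominate those by frontier points; minimality identifies every subsequential limit. By (d), the minimal points of (3.6) are therefore collinear.

An efficient split of $X$, with $c$ varying, gives a non-degenerate segment of minimal points on $x+y=m(X)$. So all minimal points lie on this line. Each split of $X$ is thus dominated, in $(x_\eta,y_\eta)$ and up to an error $\eta$, by an efficient split. Letting $\eta\downarrow0$ and using compactness proves (b). This completes the proof of Theorem 3.1. □

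### 3.5 Consequences and discussions

*Proof (of Corollary 3.1)* Benchmark measures are directed on $[0,1)$, so Theorem 3.1 gives all the sufficiency statements. Necessity in part (c) was shown in Subsection 3.3.3.

Suppose that $\rho$ forms a straight pair with a different measure, and that $\rho(2te_u)\le2\rho(te_u)$ for all $t$ and $u$. Then $a\ge2a$, so $a$ takes only the values 0 and $\infty$. In the first model, let $u_K$ be the last grid level with $a_K=0$. For $Y\in\mathcal Q_G$, (3.1) gives $\rho(Y)\ge Y_K$. The reverse inequality is clear if $K=n$, and otherwise follows from $Y\le Y_K+Me_{K+1}$ and (3.3). So $\rho$ is a quantile. In the second model, either $a\equiv0$ and $\rho$ is the essential supremum, or $\rho$ is the mean.

This proves part (a). For part (b), let $\rho$ belong to the family. If $(\rho,\rho)$ is inert, then $\rho$ is subadditive on $\mathcal Q$, and the preceding paragraph applies. Otherwise Theorem 3.1 for the pair $(\rho,\rho)$ shows that $\rho$ is a benchmark measure. □

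The asymmetry in Theorem 3.1(c) cannot be removed. In the first model, take $0<\beta\le\alpha<1$, $\kappa>0$, $\sigma=\mathrm{VaR}_\beta$ and
$$\rho(Y)=\max\big\{\mathrm{VaR}_\alpha(Y),\ \min\{c:\mathbb E(Y-c)_+\le\kappa\}\big\}.$$
The choice $W=Y_+$ shows that $\rho$ is directed on $[0,\beta)$, so the pair is straight. Yet $\rho$ is not a benchmark measure: each $\kappa e_u/(1-u)$ with $u\ge\alpha$ is acceptable, but the maximum of two different ones is not.

The loaded expected value premium is not translation invariant, so it needs a separate statement. For bounded losses, part (a) below contains the VaR frontier of Lo and Tang (2019). Part (b) shows that the failure of straightness they found for TVaR extends to every pair of distinct risk-averse measures.

**Proposition 3.1 (Expected value premium)** *Let the premium be $(1+\theta)\mathbb E[I(X)]$, with $\theta>0$.*

*(a) In the first model, suppose that $\rho=\rho^a$ and $\sigma=\rho^b$, where both benchmarks vanish on $[0,\theta/(1+\theta)]$. Then the frontier is straight for every bounded $X\ge0$.*

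*(b) In the second model, suppose that the frontier is straight for every step function $X\ge0$ and every $\theta$ in some interval $(0,\theta_0)$. Then the pair is inert.*

*Proof* (a) Put $p=\theta/(1+\theta)$ and $d=T_pX$. A policy can be chosen independently below and above $d$. The upper part is a policy for $(X-d)_+$. Its indemnity vanishes at all levels in $[0,p]$, so its premium equals its $\mathrm{TVaR}_p$. Since $a$ and $b$ vanish on $[0,p]$, the lower part adds $(d+w,-w)$ to $(x,y)$, where
$$w=(1+\theta)\mathbb E[I(\min(X,d))]-I(d)$$
ranges over a compact interval. The frontier of the upper part is straight by Theorem 3.1, and adding a segment of slope −1 preserves this.

(b) Choose $\theta<\theta_0$ and $u\in(0,1)$ with $(1+\theta)s>1$, where $s=1-u$. For $X=ze_u$, the level $x$ is strictly increasing in $I(z)$, and $y$ is strictly decreasing. Every policy is thus Pareto-optimal, and hence efficient. So $\rho(re_u)+\sigma(ce_u)$ depends only on $r+c$, which gives $\rho(te_u)=\sigma(te_u)=qt$ for some $q\ge s$.

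If $q=s$, both measures are the mean, as in Subsection 3.3.3. If $q>s$, let $\theta\downarrow0$. By compactness, (E) holds for $P=\mathbb E$. The last paragraph of the proof of Lemma 3.4 uses nothing more, and shows that the pair is inert. □

## 4 Benchmark measures subject to individual risk constraints

### 4.1 Several reinsurers

For benchmark measures, the test (2.1) extends to any finite set $N$ of parties. Let party $j$ use $\rho^{a_j}$. Let the common premium principle $P$ be a distortion risk measure, with a concave distortion in the second model, so that $P$ is additive on $\mathcal Q$.

An *allocation* consists of shares $Y_j\in\mathcal Q$ with sum $X$. Put
$$x_j=\rho^{a_j}(Y_j)-P(Y_j).$$
This is the net risk of a reinsurer. For the insurer, it is the net risk less the constant $P(X)$. For $S\subseteq N$, let $a_S=\sum_{j\in S}a_j$ and
$$\nu(S)=\begin{cases}P(\Gamma_{a_S}X)-P(X),&S\ne N,\\ \rho^{a_N}(X)-P(X),&S=N.\end{cases}$$

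Each ordering of the parties defines a *sequential allocation*. Let $S_k$ be the set of the first $k$ parties. For $k<|N|$, the $k$th party takes $\Gamma_{a_{S_{k-1}}}X-\Gamma_{a_{S_k}}X$, and the last party takes the remainder. By Lemma 3.1, these shares lie in $\mathcal Q$. They do not depend on $P$.

**Theorem 4.1 (Attainable risk limits)** *In this setting, some allocation satisfies $x_j\le L_j$ for all $j$ if and only if*

$$\sum_{j\in S}L_j\ge\nu(S)\quad\text{for all }S\subseteq N.\tag{4.1}$$

*A convex combination of sequential allocations then suffices. The Pareto frontier is the polytope of vectors that satisfy (4.1) with equality for $S=N$.*

*Proof* Given an allocation and $S\ne N$, put
$$C=X-\sum_{j\in S}\big(Y_j-\rho^{a_j}(Y_j)\big).$$
Then $C\in\mathcal Q$ and $T_uC\ge T_uX-a_S(u)$, so $C\succeq\Gamma_{a_S}X$. Hence $\sum_{j\in S}x_j=P(C)-P(X)\ge\nu(S)$. For $S=N$, use $\sum_j\rho^{a_j}(Y_j)\ge\rho^{a_N}(X)$. This proves necessity.

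For sufficiency we use the greedy argument for convex games (Shapley (1971)). By the three identities of Lemma 3.1, a sequential allocation gives its $k$th party the risk $\nu(S_k)-\nu(S_{k-1})$. Let $L$ satisfy (4.1). Given non-negative weights, order the parties so that $\lambda_1\ge\dots\ge\lambda_{|N|}$, and put $\lambda_{|N|+1}=0$. Summation by parts gives
$$\sum_k\lambda_kL_k\ge\sum_k(\lambda_k-\lambda_{k+1})\nu(S_k)=\sum_k\lambda_k\big(\nu(S_k)-\nu(S_{k-1})\big).$$
By the separation theorem, $L$ lies componentwise above a convex combination of sequential risk vectors. Each $x_j$ is convex in $Y_j$, so the same combination of allocations meets the limits.

Such a combination of risk vectors has total $\nu(N)$. Hence the minimal solutions of (4.1) are exactly those with total $\nu(N)$, and these form the frontier. □

### 4.2 A risk-averse illustration

In the second model, the benchmark $a(u)=\kappa/(1-u)$ on $(0,1)$ gives the convex risk measure
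$$\rho^a(Y)=\max\big\{\mathbb EY,\ \min\{c:\mathbb E(Y-c)_+\le\kappa\}\big\}.$$
It requires funds that cover the mean and leave an expected deficit of at most $\kappa$. The construction in Lemma 3.1 gives $\Gamma_aX=\min\{\max(X,d),d'\}$ whenever $d\le d'$ solve $\mathbb E(d-X)_+=\mathbb E(X-d')_+=\kappa$.

Let $X$ be uniform on $[0,1000]$, with $\kappa=1.8$ for the insurer and $\kappa=3.2$ for the reinsurer. Then $m(X)=900$. The two sequential policies are
$$I_i(t)=\min\{(t-60)_+,880\},\qquad I_r(t)=\min(t,80)+(t-920)_+.$$
Under the premium distortion $2s-s^2$, the frontier is the segment from $(x,y)\approx(663.21,\,236.79)$ to $(906.06,\,-6.06)$. The limits $(L_i,L_r)=(800,150)$, for example, are met by $\gamma I_i+(1-\gamma)I_r$ for every $\gamma\in[0.44,0.64]$.

## 5 Concluding remarks

For bounded losses and distinct law-invariant monetary risk measures, a frontier that is straight under all premiums forces one party to use a stochastic dominance benchmark. The other must be directed on the levels that this benchmark constrains. Quantiles are the positively homogeneous case in the first-order model, and the second-order model supplies convex examples.

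Two questions are not settled here. First, we have not determined which inert pairs are straight. In such pairs reinsurance never lowers total risk, and two copies of one distortion risk measure give a straight example. Second, the necessity proof varies the premium over the test premiums. For a single fixed premium principle the class of straight pairs can be larger, and we have not classified it.
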